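\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dO}{d_{\Omega}}
\newcommand{\ina}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Softmax}{Softmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof of the law of robustness for Bregman divergence losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

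\begin{document}
\maketitle

\begin{abstract}
Models that fit noisy data smoothly must be large. The \emph{law of robustness} of Bubeck and Sellke makes this precise for the square loss: if a model with $p$ parameters fits $n$ samples with isoperimetric covariates in $\R^d$ below the noise level, then its Lipschitz constant is at least of order $\sqrt{nd/p}$, up to logarithms. Das, Batra and Srivastava extended the law to Bregman divergence losses and vector-valued responses, using a five-term decomposition of the loss and a series of tail bounds. We prove their theorem in about a page. We bound only the \emph{expected} amount of overfitting, using the facts that a convex function lies above its tangents and that the exponential lies below its chords, and then apply the bounded differences inequality once. The proof needs no symmetrization, no contraction principle, no estimate for products with sub-Gaussian variables, and no second argument for mixtures. It also gives explicit and better constants under fewer hypotheses. For example, for the cross-entropy loss the conditional class probabilities need not be bounded away from zero.
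\end{abstract}

\section{Introduction}

Neural networks are commonly given far more parameters than there are training points, and the experiments of Madry et al.~\cite{Madry} suggest that the surplus helps them resist adversarial perturbations. Bubeck, Li and Nagaraj~\cite{BLN} proposed to study this effect through the Lipschitz constant of a network that fits noisy labels. Bubeck and Sellke~\cite{BS} then proved a general \emph{law of robustness}. Suppose that the covariates are drawn from a mixture of distributions on $\R^d$ with Gaussian-type concentration. Then, with high probability, any member of a smoothly parameterized class with $p$ parameters whose square loss on $n$ samples is $\epsilon$ below the noise level has Lipschitz constant $\tilde\Omega(\epsilon\sqrt{nd/p})$.

Classifiers, however, have vector-valued outputs and are usually trained with the cross-entropy loss. Das, Batra and Srivastava~\cite{DBS} covered this case by proving the law for \emph{Bregman divergence} losses with responses in $\R^K$. This paper gives a simpler proof of their theorem.

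\subsection{Our contribution}

We prove the following result. Its formal version contains \cite[Theorem 3.1]{DBS}, including the constants and the case of mixtures.\footnote{Results of \cite{DBS} and \cite{BS} are numbered as in the arXiv versions.}

\begin{theorem}[\textbf{Main theorem (informal, see Theorem~\ref{thm:main})}]
Consider $n$ i.i.d.\ samples whose covariates follow a mixture of $r$ isoperimetric distributions on $\R^d$, and whose responses lie in a compact convex subset of $\R^K$. Let $D_\phi$ be a Bregman divergence loss, and let $\F$ be a class with a bounded Lipschitz parameterization by $p$ parameters, on whose range $\nabla\phi$ is Lipschitz. If $n\gtrsim (K^2r+\log(1/\delta))/\epsilon^2$, then with probability at least $1-\delta$, every $f\in\F$ whose training loss is $\epsilon$ below the noise level satisfies
\[
  \Lip(f)\gtrsim \frac{\epsilon}{K}\sqrt{\frac{nd}{p\log(1+O(K)/\epsilon)}}.
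\]
The implied constants depend on the bounds assumed for the loss, the distribution and the parameterization.
\end{theorem}

\noindent\textbf{Comparison to earlier proofs.} We know of two routes to such a result.

\emph{The direct route.} Following \cite[Section 2]{BS}, the proof in \cite{DBS} writes the excess loss as a sum of five terms. Its general case combines five tail bounds (Observations 3.3--3.5 and Lemmas 5.1--5.2 there) through union bounds over terms, coordinates, mixture components and a net. These bounds rest on Hoeffding's inequality, on the bounded differences inequality for norms of random vectors, and on a quoted fact about the product of a sub-Gaussian variable with a dependent bounded one. A further lemma transfers the loss to the net.

\emph{The Rademacher route.} For scalar responses, \cite[Section 4]{BS} bounds the Rademacher complexity of a finite Lipschitz class, and passes to the loss by bounded differences, symmetrization and the Ledoux--Talagrand contraction principle. As explained in \cite{DBS}, vector-valued responses call for a stronger tool, such as Maurer's vector contraction inequality~\cite{Maurer}.

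\emph{Our proof technique.} Let $S$ be the largest amount by which a smooth member of the class beats the noise level. As in the Rademacher route, $S$ has bounded differences, so it is enough to bound $\E[S]$. We do this with two one-line inequalities.
\begin{enumerate}
\item \textbf{A tangent.} Since $\phi$ lies above its tangents, $S$ is at most the largest correlation between the label noise and $\nabla\phi\circ f$, plus a single term that has mean zero and does not involve $f$. That term needs no estimate. The correlation is linear in $\nabla\phi\circ f$, so there is nothing to contract. Passing to a net is immediate, and the $K$ coordinates separate by linearity of expectation.
\item \textbf{A chord.} The noise $\zeta$ depends on the covariate, and this is why the direct route needs the product estimate. But for $|\zeta|\le1$ we have $e^{\zeta t}\le\cosh t+\zeta\sinh t$, and the last term has mean zero whenever $t$ is a bounded function of the covariate. The noise thus drops out, and what remains is exactly what isoperimetry bounds.
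\end{enumerate}
Since we work in expectation, mixtures cost only a variance computation. The one probabilistic theorem we quote is the bounded differences inequality. Both earlier routes also use it, and it involves neither the dimension nor the Lipschitz constant.

\emph{Remark on what is borrowed.} The ingredients are classical, and our contribution is the observation that these few suffice. Reducing overfitting to correlation with the noise, centering within mixture components, and using a net are all due to Bubeck and Sellke~\cite{BS}. Bounding a supremum through its expectation is standard in learning theory and is done in \cite[Section 4]{BS}. The identity in the tangent step is the decomposition of \cite{DBS} with its terms left together, and it also underlies Efron's optimism theorem~\cite{Efron}. The chord inequality is the first step of Hoeffding's proof of his lemma~\cite{Hoeffding}.

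\subsection{Related work}

\paragraph{Other proofs of the law}
Peter~\cite{Peter1,Peter2} organizes the direct route for the square loss into a master theorem with six failure events. He applies it to log-concave covariates, heterogeneous mixtures and dependent data, and also to responses in the Euclidean unit ball, for which he improves the dependence on $K$. The closest argument to our chord step that we know in this literature is \cite[Lemma 3.6]{Peter1}, which applies Hoeffding's lemma conditionally. This leaves the exponential of a \emph{square}, which is then bounded using moment estimates and a case distinction. Stopping at the hyperbolic cosine avoids that work. More et al.~\cite[Lemma 10]{More} write out the finite-class estimate used in the Rademacher route.

\paragraph{Other settings}
Wu, Huang and Zhang~\cite{WHZ} prove weaker laws without isoperimetry. Shmalo~\cite{Shmalo} removes the bound on the weights for two-layer piecewise-linear networks. His proof combines a new covering argument with a finite-class estimate obtained by the direct route.

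\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $\|\cdot\|$ and $\ina{\cdot,\cdot}$ for the Euclidean norm and inner product, and $\Lip(f)\in[0,\infty]$ for the Euclidean Lipschitz constant of $f$. Covariates lie in a set $\Delta\subseteq\R^d$, and responses in a compact convex set $\Omega\subseteq\R^K$ of $\ell_\infty$-diameter at most $\dO$. The set $\Delta$ and all functions are Borel measurable.

\paragraph{Bregman divergence losses}
Let $\phi:\Omega\to\R$ be continuous and convex.

\begin{definition}[\textbf{Bregman divergence}]
For $y\in\Omega$ and a point $u\in\Omega$ at which $\phi$ is differentiable,
\[
  D_\phi(y,u):=\phi(y)-\phi(u)-\ina{\nabla\phi(u),y-u}.
\]
\end{definition}

The only property we use is $D_\phi\ge0$, so $\nabla\phi(u)$ may also be any fixed choice of subgradient. The function $\phi(y)=\|y\|^2$ gives the square loss, and $\phi(y)=\sum_\ell y_\ell\log y_\ell$ on the probability simplex gives the cross-entropy loss.

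\paragraph{Realistic function classes}
The following notion is from \cite{BS}, and its name from \cite{DBS}.

\begin{definition}[\textbf{Realistic function class}]
A class $\F=\{f_w:w\in\Theta\}$ of functions from $\Delta$ to $\Omega$ is \emph{$(p,J)$-realistic} if $\Theta\subseteq\R^p$ is bounded and $\|f_w(x)-f_{w'}(x)\|\le J\|w-w'\|$ for all $w,w'\in\Theta$ and $x\in\Delta$. We write $W$ for an upper bound on the diameter of $\Theta$, and $R:=\{f(x):f\in\F,\ x\in\Delta\}$ for the \emph{range} of $\F$.
\end{definition}

We measure distances in $\F$ by $\sup_x\|f(x)-g(x)\|$, and recall the usual volume bound.

\begin{fact}\label{fact:net}
For $\nu>0$, every $\F'\subseteq\F$ has a $\nu$-net $\cN\subseteq\F'$ with $|\cN|\le(1+2JW/\nu)^p$.
\end{fact}
\begin{proof}
The case $J=0$ is trivial. Otherwise, consider any set of members of $\F'$ at pairwise distance more than $\nu$. The balls of radius $\nu/(2J)$ around their parameters are disjoint and lie in one ball of radius $W+\nu/(2J)$. Comparing volumes bounds the size of the set as claimed, and a largest such set is a $\nu$-net.
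\end{proof}

\paragraph{Concentration of measure}
We use isoperimetry in the same sub-Gaussian form as \cite{DBS}.

\begin{definition}[\textbf{$c$-isoperimetry}]
The distribution of a random vector $X\in\R^d$ is \emph{$c$-isoperimetric} if, for every $\Lambda$-Lipschitz $h:\R^d\to\R$ and every $\lambda\in\R$,
\begin{equation}\label{eq:iso}
  \E\, e^{\lambda(h(X)-\E h(X))}\le e^{\lambda^2c\Lambda^2/(2d)}.
\end{equation}
\end{definition}

If $X\in\Delta$, this applies equally to a function $h$ defined only on $\Delta$, since $x\mapsto\inf_{z\in\Delta}(h(z)+\Lambda\|x-z\|)$ is a $\Lambda$-Lipschitz extension of $h$.

\begin{fact}[\textbf{Bounded differences} {\cite{McDiarmid}, \cite[Theorem 6.2]{BLM}}]\label{fact:bd}
Let $S$ be a function of $n$ independent random variables that changes by at most $B/n$ when any one of them is changed. Then $\Pr[S\ge\E[S]+t]\le\exp(-2nt^2/B^2)$ for all $t>0$, where the right side is read as $0$ if $B=0$.
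\end{fact}

\subsection{Overfitting}

Let $(X,Y)$ have distribution $\D$ on $\Delta\times\Omega$. We define the conditional mean, the \emph{noise} and the \emph{noise level} by
\[
  \mu:=\E[Y|X]\in\Omega,\qquad \xi:=Y-\mu,\qquad \sigma_\phi^2:=\E[\phi(Y)-\phi(\mu)].
\]
In \cite{DBS}, $\nabla\phi(\mu)$ is assumed to be bounded and the noise level is defined as $\E[D_\phi(Y,\mu)]$. This is the same number, because $\E\ina{\nabla\phi(\mu),\xi}=0$.

Given i.i.d.\ samples $(X_i,Y_i)_{i=1}^n$ from $\D$, we say that $f$ \emph{$\epsilon$-overfits} them if
\begin{equation}\label{eq:overfit}
  S_f:=\sigma_\phi^2-\frac1n\sum_{i=1}^nD_\phi(Y_i,f(X_i))\ge\epsilon.
\end{equation}
We write $\mu_i$ and $\xi_i$ for the conditional mean and the noise of the $i$th sample.

\section{Proof of the main theorem}\label{sec:main}

Let the distribution of $X$ be a mixture $\sum_{k=1}^r\pi_k\D_k$ with positive weights, and let $G$ be the index of the component from which $X$ is drawn. As in \cite{BS,DBS}, $Y$ is independent of $G$ given $X$. (This can always be arranged by sampling $G$, then $X$ given $G$, and then $Y$ given $X$.) Since $Y$ and $\mu$ both lie in $\Omega$, we have
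\begin{equation}\label{eq:noise}
  \E[\xi\,|\,G,X]=0\qquad\text{and}\qquad|\xi_\ell|\le\dO\quad\text{for }1\le\ell\le K.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Omega$, $\phi$ and $\D$ be as in Section~\ref{sec:prelim}, and let $c,\dO,L_g>0$. Suppose that the marginal of $\D$ on $\Delta$ is a mixture of $r$ distributions, each $c$-isoperimetric. Let $\F$ be a $(p,J)$-realistic class such that $\nabla\phi$ is defined on its range $R$, and assume that
\begin{enumerate}
\item on $R$, each coordinate $(\nabla\phi)_\ell$ is $L_g$-Lipschitz and at most $\gamma$ in absolute value, and
\item $D_\phi\le B$ on $\Omega\times R$.
\end{enumerate}
Given $\epsilon,\delta\in(0,1)$, let the positive integer $n$ and the real number $Q>0$ satisfy
\begin{equation}\label{eq:nQ}
  n\ge\frac{\max\{8B^2\log(1/\delta),\ 16K^2\gamma^2\dO^2r\}}{\epsilon^2},
  \qquad
  Q\ge p\log\left(1+\frac{8JWK\dO L_g}{\epsilon}\right).
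\end{equation}
Then, with probability at least $1-\delta$, every $f\in\F$ that $\epsilon$-overfits $n$ i.i.d.\ samples from $\D$ satisfies
\begin{equation}\label{eq:main}
  L_g\Lip(f)\ \ge\ \max_{1\le\ell\le K}\Lip\big((\nabla\phi)_\ell\circ f\big)\ >\ \Lambda:=\frac{\epsilon}{4K\dO\sqrt{2c}}\sqrt{\frac{nd}{Q}}.
\end{equation}
\end{theorem}

\paragraph{Remark (recovering the theorem of Das, Batra and Srivastava)}
In \cite[Theorem 3.1]{DBS}, $\phi$ is in addition strictly convex, continuously differentiable, and $L_\phi$-Lipschitz on $R$, and $\gamma=\sup_R\|\nabla\phi\|$. Let $m_0$ and $m_1$ be the maxima of $\|\cdot\|$ and $|\phi|$ on $\Omega$. Let $a_0,m_2,m_3$ be the suprema of $\|\cdot\|$, $|\phi|$ and $\|\nabla\phi\|$ on a set containing the values of $\mu$, all assumed finite. With $m_*:=m_1+m_2+2\max\{3\gamma,m_3\}(m_0+a_0)$, that theorem assumes
\begin{equation}\label{eq:dbs-n}
  n\ge\frac{\max\{300\,m_*^2\log(10K/\delta),\ 2048K^2\gamma^2r\dO^2\log(10Kr/\delta)\}}{\epsilon^2}.
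\end{equation}
It concludes that, with probability at least $1-\delta$, every $f\in\F$ with $S_f>\epsilon$ satisfies
\begin{equation}\label{eq:dbs}
  \Lip(f)\ge\frac{\epsilon}{32CK\dO L_g\sqrt{2c}}
  \sqrt{\frac{nd}{p\log\big(1+8JW(\dO L_gK+L_\phi+\gamma)/\epsilon\big)+\log(5K/\delta)}}.
\end{equation}
Here $C$ is the constant of \cite[Fact 2.7]{DBS}, which bounds the growth of a sub-Gaussian parameter under multiplication by a variable bounded by $1$. The multiplier $1$ shows that $C\ge1$.

To deduce this from Theorem~\ref{thm:main}, note that $D_\phi\le2m_1+2\gamma m_0\le2m_*$ on $\Omega\times R$. Take $B=2m_*$, and take $Q$ to be the denominator under the last square root in \eqref{eq:dbs}. Then \eqref{eq:nQ} holds by \eqref{eq:dbs-n}, and \eqref{eq:main} gives \eqref{eq:dbs} with a factor of $8C$ to spare.

\medskip
We turn to the proof.\footnote{The suprema below are measurable: the quantity being maximized is continuous in the parameter $w$, and every subset of $\R^p$ is separable.} The first lemma says that, on average, a class can overfit only by correlating with the noise.

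\begin{lemma}[Tangent]\label{lem:tangent}
For every nonempty $\F'\subseteq\F$,
\[
  \E\sup_{f\in\F'}S_f\ \le\ \E\sup_{f\in\F'}\frac1n\sum_{i=1}^n\ina{\xi_i,\nabla\phi(f(X_i))}.
\]
\end{lemma}
\begin{proof}
Since $D_\phi\ge0$, every $u\in R$ satisfies
\[
  D_\phi(Y,u)\ \ge\ D_\phi(Y,u)-D_\phi(\mu,u)\ =\ \phi(Y)-\phi(\mu)-\ina{\xi,\nabla\phi(u)}.
\]
Applying this to each sample with $u=f(X_i)$ gives
\[
  S_f\le\frac1n\sum_{i=1}^n\big(\sigma_\phi^2-\phi(Y_i)+\phi(\mu_i)\big)+\frac1n\sum_{i=1}^n\ina{\xi_i,\nabla\phi(f(X_i))}.
\]
The first sum does not depend on $f$ and has mean zero.
\end{proof}

The second lemma bounds this correlation for one coordinate and finitely many functions.

\begin{lemma}[Chord]\label{lem:chord}
Let $\zeta\in[-1,1]$ satisfy $\E[\zeta\,|\,G,X]=0$, and let $(G_i,X_i,\zeta_i)_{i=1}^n$ be i.i.d.\ copies of $(G,X,\zeta)$. Let $\cH$ be a nonempty set of at most $e^Q$ functions $h:\Delta\to[-\gamma,\gamma]$, each $\Lambda$-Lipschitz. Then
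\[
  \E\max_{h\in\cH}\frac1n\sum_{i=1}^n\zeta_ih(X_i)\ \le\ \gamma\sqrt{\frac rn}+\Lambda\sqrt{\frac{2cQ}{nd}}.
\]
\end{lemma}
\begin{proof}
Put $\bar h(k):=\E[h(X)\,|\,G=k]$. Then
\[
  \sum_{i=1}^n\zeta_ih(X_i)\le\gamma\sum_{k=1}^r|Z_k|+T_h,
  \quad\text{where}\quad
  Z_k:=\sum_{i=1}^n\zeta_i\mathbb{I}_{\{G_i=k\}},\quad
  T_h:=\sum_{i=1}^n\zeta_i\big(h(X_i)-\bar h(G_i)\big).
\]
The summands of $Z_k$ are independent with mean zero and variance at most $\pi_k$. By Cauchy--Schwarz, $\sum_k\E|Z_k|\le\sum_k\sqrt{n\pi_k}\le\sqrt{nr}$.

Next, fix $h$ and $\lambda>0$, and put $V:=h(X)-\bar h(G)$. On $[-1,1]$, the convex function $z\mapsto e^{zt}$ lies below its chord $\cosh t+z\sinh t$. Hence
\begin{equation}\label{eq:chord}
  \E\, e^{\lambda\zeta V}\le\E\big[\cosh(\lambda V)+\zeta\sinh(\lambda V)\big]=\E\cosh(\lambda V)\le e^{\lambda^2c\Lambda^2/(2d)}.
\end{equation}
The equality holds because $V$ is a bounded function of $(G,X)$. The last step is \eqref{eq:iso} for $\lambda$ and $-\lambda$, applied conditionally on $G$. The usual argument for maxima (see \cite[Section 2.5]{BLM}) now applies: by Jensen's inequality and independence,
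\begin{equation}\label{eq:max}
  \E\max_{h\in\cH}T_h\le\frac1\lambda\log\sum_{h\in\cH}\E\, e^{\lambda T_h}\le\frac Q\lambda+\frac{\lambda nc\Lambda^2}{2d}.
\end{equation}
The infimum of the right side over $\lambda>0$ is $\Lambda\sqrt{2cnQ/d}$. Combining the two estimates and dividing by $n$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality in \eqref{eq:main} follows from the first assumption. For the second, let $\F'$ consist of those $f\in\F$ for which every $(\nabla\phi)_\ell\circ f$ is $\Lambda$-Lipschitz. We may assume that $\F'$ is nonempty. With $S:=\sup_{f\in\F'}S_f$, we must show that $\Pr[S\ge\epsilon]\le\delta$.

Put $\nu:=\epsilon/(4K\dO L_g)$. By Fact~\ref{fact:net} and \eqref{eq:nQ}, $\F'$ has a $\nu$-net $\cN\subseteq\F'$ of size at most $e^Q$. Replacing $f$ by a nearest member of $\cN$ changes $\ina{\xi_i,\nabla\phi(f(X_i))}$ by at most $K\dO L_g\nu=\epsilon/4$. We apply Lemma~\ref{lem:tangent}, and then Lemma~\ref{lem:chord} for each $\ell$ with $\zeta=\xi_\ell/\dO$, as \eqref{eq:noise} permits:
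\begin{align*}
  \E[S]&\le\frac\epsilon4+\sum_{\ell=1}^K\E\max_{f\in\cN}\frac1n\sum_{i=1}^n\xi_{i,\ell}\,(\nabla\phi)_\ell(f(X_i))\\
  &\le\frac\epsilon4+K\dO\gamma\sqrt{\frac rn}+K\dO\Lambda\sqrt{\frac{2cQ}{nd}}\ \le\ \frac{3\epsilon}4.
\end{align*}
The last step uses \eqref{eq:nQ} and the definition of $\Lambda$. Finally, the losses lie in $[0,B]$, so changing one sample changes each $S_f$, and hence $S$, by at most $B/n$. Fact~\ref{fact:bd} with $t=\epsilon/4$ gives $\Pr[S\ge\epsilon]\le\exp(-n\epsilon^2/(8B^2))\le\delta$.
\end{proof}

\section{Specializing the result to specific losses}\label{sec:special}

Theorem~\ref{thm:main} yields both corollaries of \cite[Section 4]{DBS}, with $K^2$ in place of $K^3$ in the sample size. The substitutions are carried out in Appendix~\ref{app}. Throughout this section, the covariates follow a mixture of $r$ distributions that are $c$-isoperimetric, $\F$ is $(p,J)$-realistic with $J,W>0$, and $M>0$ and $\epsilon,\delta\in(0,1)$ are given.

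\begin{corollary}[\textbf{Regression}]\label{cor:reg}
Let the responses and the functions in $\F$ take values in $[-M,M]^K$. Consider the square loss, whose noise level is $\E\|Y-\E[Y|X]\|^2$. If $n\ge256K^2M^4\max\{r,\log(1/\delta)\}/\epsilon^2$, then with probability at least $1-\delta$, every $f\in\F$ that $\epsilon$-overfits satisfies
\[
  \Lip(f)>\frac{\epsilon}{16KM\sqrt{2c}}\sqrt{\frac{nd}{p\log(1+32JWKM/\epsilon)}}.
\]
\end{corollary}

\begin{corollary}[\textbf{Classification}]\label{cor:class}
Let the responses be one-hot vectors in $\R^K$, and let each member of $\F$ have the form $\Softmax\circ g$ with $g:\Delta\to[-M,M]^K$. Consider the cross-entropy loss, whose noise level is the conditional entropy $H(Y|X)$. If $n\ge16K^2(1+2M+\log K)^2\max\{r,\log(1/\delta)\}/\epsilon^2$, then with probability at least $1-\delta$, whenever $\Softmax\circ g\in\F$ $\epsilon$-overfits we have
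\[
  \Lip(g)>\frac{\epsilon}{8K\sqrt{c}}\sqrt{\frac{nd}{p\log(1+8JWK^2e^{2M}/\epsilon)}}.
\]
\end{corollary}

\paragraph{Remark}
In \cite[Corollary 4.2]{DBS}, every class must have conditional probability at least some $\alpha>0$ at every covariate, and the sample size grows with $\log^2(1/\alpha)$. That assumption serves to bound $\nabla\phi(\mu)$. The two terms of their decomposition that contain $\nabla\phi(\mu)$ contain it with opposite signs, so it does not appear in Lemma~\ref{lem:tangent}. Corollary~\ref{cor:class} therefore allows some classes to be impossible at some covariates.

\section{Extension to heterogeneous mixtures}

Section~\ref{sec:main} already covers the mixtures considered in \cite{DBS}. For the square loss, Peter~\cite[Theorem 4.3]{Peter2} showed that when the components have different isoperimetric constants, their average can replace their maximum. His result has an additional condition on $n$, which grows with the ratio of the maximum to the average. Working in expectation makes such a condition unnecessary.

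\begin{proposition}
Suppose that each $\D_k$ is $c_k$-isoperimetric for some $c_k>0$. Then the conclusion of Theorem~\ref{thm:main} holds with $c:=\sum_k\pi_kc_k$, the other hypotheses being unchanged.
\end{proposition}
\begin{proof}
Isoperimetry was used only to bound $\E\max_hT_h$. Condition on $G_1,\dots,G_n$. The samples remain independent, and \eqref{eq:chord} holds for the $i$th sample with $c_{G_i}$ in place of $c$. Thus \eqref{eq:max} holds with $\sum_ic_{G_i}$ in place of $nc$, and
\[
  \E\Big[\max_{h\in\cH}T_h\,\Big|\,G_1,\dots,G_n\Big]\le\Lambda\sqrt{\frac{2Q}{d}\sum_{i=1}^nc_{G_i}}.
\]
By concavity of the square root, taking expectations gives $\E\max_hT_h\le\Lambda\sqrt{2cnQ/d}$, as before.
\end{proof}

\section{Discussion}

The proof spends the margin $\epsilon$ in four equal parts: on the net, on the means of the mixture components, on the fluctuations within components, and on the confidence level. Only the third part involves isoperimetry or the Lipschitz constant of the model. This is why $\delta$ need not appear in the lower bound \eqref{eq:main}. Two limitations of \cite{DBS} remain.
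\begin{enumerate}
\item Treating the coordinates separately costs a factor of $K$ in \eqref{eq:main}. In view of the bounds of \cite{Peter2} for the square loss, it is natural to ask for the right dependence on $K$ for the cross-entropy loss.
\item The conclusion concerns the global Lipschitz constant. The proof uses it only to bound $\E\cosh(\lambda V)$ in \eqref{eq:chord} at a single value of $\lambda$. It would be interesting to know which local notions of robustness imply such a bound.
\end{enumerate}

\appendix
\section{Proofs of the corollaries}\label{app}

In both proofs we take $Q$ equal to its lower bound in \eqref{eq:nQ}.

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Let $\Omega=[-M,M]^K$ and $\phi(y)=\|y\|^2$, so that $\nabla\phi(u)=2u$ and $D_\phi(y,u)=\|y-u\|^2$. Theorem~\ref{thm:main} applies with $\dO=\gamma=2M$, $L_g=2$ and $B=4KM^2$. The two entries of the maximum in \eqref{eq:nQ} are $128K^2M^4\log(1/\delta)$ and $256K^2M^4r$, and dividing \eqref{eq:main} by $L_g$ gives the claim.
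\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
Let $\Omega$ be the probability simplex and $\phi(y)=\sum_\ell y_\ell\log y_\ell$, with $0\log0=0$. Since $\phi$ vanishes on one-hot vectors, $\sigma_\phi^2=-\E[\phi(\mu)]=H(Y|X)$. Every $u\in R$ has all coordinates in $[e^{-2M}/K,1]$, and
\[
  (\nabla\phi)_\ell(u)=1+\log u_\ell,\qquad D_\phi(y,u)=\sum_{\ell=1}^Ky_\ell\log\frac{y_\ell}{u_\ell}\le2M+\log K.
\]
So Theorem~\ref{thm:main} applies with $\dO=1$, $L_g=Ke^{2M}$ and $\gamma=B=1+2M+\log K$. As in \cite{DBS}, we bound the Lipschitz constant of the composition with $\Softmax$ directly. The function
\[
  z\mapsto(\nabla\phi)_\ell(\Softmax(z))=1+z_\ell-\log\sum_{j=1}^Ke^{z_j}
\]
has gradient $e_\ell-\Softmax(z)$, where $e_\ell$ is the $\ell$th standard basis vector. This is a difference of two points of the simplex, so its norm is at most $\sqrt2$. The second inequality in \eqref{eq:main} therefore gives $\sqrt2\,\Lip(g)>\Lambda$, which is the claim.
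\end{proof}

\end{document}
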